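# Risk-Aversion in Infinite-Armed Bandits: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse learner pays for the variability of its rewards, including the variability it creates by switching arms. For infinitely many arms, Gokhale, Mittal and Agarwal showed that their algorithm ExpExpSS has expected quantile mean-variance regret $O(T^{-\alpha})$ for each value $\alpha<1/3$ of its parameter. Their proof imports two results from the finite-armed theory. We give a one-page proof from first principles, obtained by centring all rewards at the mean of the arm to which the algorithm commits. It needs no pseudo-regret, concentration inequality or confidence parameter, and it gives explicit constants for every horizon.

## 1 Introduction

When rewards are treatment outcomes or financial returns, their spread matters as well as their average. Sani et al. [2] brought this concern to multi-armed bandits by scoring an algorithm on the empirical mean-variance of its reward sequence. Roy Chaudhuri and Kalyanakrishnan [3] handled bandits with too many arms to try by competing against a quantile of the arms. Gokhale et al. [1] combined the two ideas and proved a regret bound for ExpExpSS, which samples finitely many arms, explores them, and commits to one.

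The difficulty is that empirical variance is not a sum of per-round losses. The proof in [1] deals with this through the pseudo-regret of [2], which has a term for each pair of arms. It quotes a bound on the pseudo-regret and a high-probability comparison with the true regret, and then tunes a failure probability to return to expectations.

We avoid this route. The variance of a sequence is at most its mean squared distance from any point, even a point that depends on the data. We take that point to be the true mean of the committed arm. Each exploitation round then costs, in expectation, exactly the mean-variance of that arm. To show that the arm is good, it is enough to know the variance of a sample average.

We first fix the notation, the problem and the algorithm. We then state the theorem and compare the argument with earlier ones. Appendix A contains the whole proof, and Appendix B shows that the exponent cannot be improved.

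## 2 Notation

We use the model of [1]. Arms are drawn independently from a distribution $P$ on a possibly infinite set. Pulls of arm $i$ give independent rewards from a distribution $v_i$ on $[0,1]$, with mean $\mu_i$ and variance $\sigma_i^2$. For a risk tolerance $\gamma\ge 0$, the mean-variance of the arm is

$$MV_i=\sigma_i^2-\gamma\mu_i, \tag{2.1}$$

and smaller values are better. A list $z_1,\dots,z_n\in[0,1]$ with average $\bar z$ has empirical mean-variance

$$\widehat{MV}(z_1,\dots,z_n)=\frac1n\sum_{s=1}^n(z_s-\bar z)^2-\gamma\bar z. \tag{2.2}$$

Both quantities lie in $[-\gamma,1]$, an interval of length $B=1+\gamma$. If an algorithm $A$ receives rewards $Z_1,\dots,Z_T$, we write $\widehat{MV}_T(A)=\widehat{MV}(Z_1,\dots,Z_T)$.

## 3 Problem Statement

Fix $\rho\in(0,1]$. The benchmark $MV_{i(\rho)}$ is the threshold for the best $\rho$-fraction of arms, that is, the least number satisfying

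$$P\big(\{i: MV_i\le MV_{i(\rho)}\}\big)\ge\rho. \tag{3.1}$$

Any other convention for the $\rho$-quantile gives a benchmark at least as large, so our upper bound covers it too. The quantile regret is

$$R_{\rho,T}(A)=\widehat{MV}_T(A)-MV_{i(\rho)}. \tag{3.2}$$

It can be negative, since an algorithm may beat the benchmark. As in [1], the task is to bound its expectation from above.

## 4 The Algorithm

ExpExpSS has parameters $C>0$ and $\alpha<1/3$. With the rounding of [1, Appendix B.4], set

$$K=\Big\lfloor \frac C\rho\,T^{1/3-\alpha}+1\Big\rfloor,\qquad \tau=\big\lfloor K(T/14)^{2/3}\big\rfloor. \tag{4.1}$$

**Algorithm 1: ExpExpSS [1]**

1. Draw $K$ arms independently from $P$ and label them $1,\dots,K$.
2. In each round $t\le\min(\tau,T)$, pull one of these arms uniformly at random, independently of the past.
3. Let $\widehat M_i$ be the empirical mean-variance of the rewards observed from arm $i$. Choose $J\in\arg\min_i\widehat M_i$ and pull arm $J$ in all remaining rounds.

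Ties may be broken in any way. If an arm was never pulled, its estimate $\widehat M_i$ may be given any value.

## 5 Theoretical Analysis

The following is Theorem 1 of [1], with explicit constants and no requirement that $T$ be large.

**Theorem 1** *For every arm distribution $P$, every $\rho\in(0,1]$, $C>0$, $\alpha<1/3$ and every horizon $T\ge1$, ExpExpSS satisfies*

$$E[R_{\rho,T}(A)]\le(1+\gamma)\left(\frac{4C}{\rho\,T^{\alpha}}+\frac{4}{T^{1/3}}+e^{-CT^{1/3-\alpha}}\right)=O\!\left(\frac1{T^{\alpha}}\right). \tag{5.1}$$

The proof, in Appendix A, makes three comparisons: the algorithm with its committed arm, the committed arm with the best sampled arm, and the best sampled arm with the quantile.

## 6 Related Works

We describe the closest arguments and the origin of each ingredient. None of the results cited here is assumed in the proof.

### 6.1 Risk-Aversion

Sani et al. [2] introduced ExpExp, the finite-armed algorithm underlying ExpExpSS. They analyse it through the pseudo-regret

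$$\frac1T\sum_i T_i\,(MV_i-MV_*)+\frac2{T^2}\sum_i\sum_{j\ne i}T_iT_j(\mu_i-\mu_j)^2, \tag{6.1}$$

where $T_i$ counts the pulls of arm $i$ and $*$ is the best arm. Their Lemma 1 compares the true regret with (6.1) with high probability, and their Theorem 2 bounds the expectation of (6.1). These two results carry the proof in [1], and Steps 1 and 2 below replace both of them, proofs included. The analysis in [2] also gives each arm exactly $\tau/K$ exploratory pulls, whereas ExpExpSS explores at random. We treat the random counts directly.

Vakili and Zhao [4] dispense with pseudo-regret. They work with an exact regret formula (their Lemma 2) and a Chernoff-type bound for the empirical mean-variance (their Lemma 1). Their formula is the closest precursor of our Step 1: it amounts to the expectation of identity (A.1) centred at the *best* arm. With that centre, each pull of arm $i$ is charged an extra $(\mu_i-\mu_*)^2$. This charge can be of constant order even when $MV_i=MV_*$, so in the worst case it must be offset against a negative quadratic term. Centring at the *committed* arm removes the charge throughout exploitation, and the negative term can be dropped.

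Identity (A.1) itself is the classical bias-variance decomposition. Liu et al. [5] use an equivalent variational formula, with the centre as an optimisation variable, to design policy-gradient algorithms. Bounding the loss of an empirical minimiser by the estimation errors is the textbook treatment of explore-then-commit [6]. The binomial calculation (A.4) is also classical [7].

### 6.2 Infinite-Armed

Running a finite-armed algorithm on a random sample of arms is an established technique, used for example by Wang et al. [8] and, for quantile regret, by Roy Chaudhuri and Kalyanakrishnan [3]. Our Step 3 is the usual observation that such a sample rarely misses the best $\rho$-fraction. It is the same as in [1].

## 7 Conclusion

The guarantee for ExpExpSS follows from one identity, applied first to the whole reward sequence and then to each arm's exploratory rewards. Tail bounds are unnecessary because the sum of all $K$ estimation errors has expectation $O(K/T^{1/3})$, which is the order of the cost already allowed for exploration.

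## A Proof of Theorem 1

For an arm $i$, let $\ell_i(z)=(z-\mu_i)^2-\gamma z$. This function maps $[0,1]$ into $[-\gamma,1]$, and its mean under $v_i$ is $MV_i$. Expanding the square shows that, for any arm $i$ and any list of rewards,

$$\widehat{MV}(z_1,\dots,z_n)=\frac1n\sum_{s=1}^n\ell_i(z_s)-(\bar z-\mu_i)^2. \tag{A.1}$$

We will prove that

$$E[R_{\rho,T}(A)]\le B\left(\frac\tau T+K\sqrt{\frac{2K}{\tau+1}}+e^{-\rho K}\right). \tag{A.2}$$

The regret never exceeds $B$, so we may assume $\tau<T$. Let $b$ be a sampled arm of least mean-variance. In Steps 1 and 2, all expectations are conditional on the $K$ sampled arms.

**Step 1: the algorithm against the committed arm.** Apply (A.1) to $Z_1,\dots,Z_T$ with $i=J$, and drop the subtracted square. For $t\le\tau$ we have $\ell_J(Z_t)\le MV_J+B$. For $t>\tau$, the reward $Z_t$ has law $v_J$ given $J$, so $E[\ell_J(Z_t)]=E[MV_J]$. Hence

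$$E[\widehat{MV}_T(A)]\le\frac1T\sum_{t=1}^TE[\ell_J(Z_t)]\le E[MV_J]+\frac{B\tau}T. \tag{A.3}$$

**Step 2: the committed arm against the best sampled arm.** Let $N_i$ be the number of exploratory pulls of arm $i$. Put $e_i=|\widehat M_i-MV_i|$ if $N_i\ge1$, and $e_i=B$ otherwise. Then

$$MV_J-MV_b\le\sum_{i=1}^Ke_i.$$

This is clear if $J=b$ or some arm was never pulled. Otherwise, $\widehat M_J\le\widehat M_b$ bounds the left side by $e_J+e_b$.

Exploration ignores the rewards. So, given $N_i=n\ge1$, the observations of arm $i$ are $n$ independent draws from $v_i$. A variable confined to an interval of length $L$ has variance at most $L^2/4$. For these observations, the average in (A.1) therefore has mean $MV_i$ and standard deviation at most $B/(2\sqrt n)$, while the subtracted square has mean $\sigma_i^2/n\le 1/(4n)$. Thus

$$E[e_i\mid N_i=n]\le\frac B{2\sqrt n}+\frac1{4n}\le\frac{B}{\sqrt n}\le B\sqrt{\frac2{n+1}}.$$

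The final bound also holds for $n=0$, where $e_i=B$. Since $N_i$ is binomial with parameters $\tau$ and $1/K$,

$$E\Big[\frac1{N_i+1}\Big]=\int_0^1E\big[(1-u)^{N_i}\big]\,du=\int_0^1\Big(1-\frac uK\Big)^{\tau}du\le\frac K{\tau+1}. \tag{A.4}$$

Using $E[\sqrt X]\le\sqrt{E[X]}$ and summing over $i$, we obtain

$$E[MV_J]\le MV_b+BK\sqrt{\frac{2K}{\tau+1}}. \tag{A.5}$$

**Step 3: the best sampled arm against the quantile.** By (3.1), the event $MV_b>MV_{i(\rho)}$ has probability at most $(1-\rho)^K\le e^{-\rho K}$. On that event the excess is at most $B$, so

$$E[MV_b]\le MV_{i(\rho)}+Be^{-\rho K}. \tag{A.6}$$

Averaging (A.3) and (A.5) over the sampled arms and adding (A.6) gives (A.2).

Finally, $\tau\le K(T/14)^{2/3}\le\tau+1$. The first two terms in the bracket of (A.2) therefore sum to at most

$$\big(14^{-2/3}+\sqrt2\cdot14^{1/3}\big)\frac K{T^{1/3}}\le\frac{4K}{T^{1/3}}.$$

Substituting $\frac C\rho T^{1/3-\alpha}\le K\le\frac C\rho T^{1/3-\alpha}+1$ gives the inequality in (5.1). Each of its three terms is $O(T^{-\alpha})$ because $\alpha<1/3$. ∎

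## B Sharpness of the Exponent

This example is not needed for Theorem 1. It shows that our estimates lose nothing in the exponent for this algorithm.

Let $0<\alpha<1/3$ and $\gamma=0$, and take $T$ large enough that $1\le\tau\le T$. Under $P$, let half of the arms always pay $0$ and the other half always pay $1$. Then $MV_{i(\rho)}=0$, and the regret is the empirical variance of $Z_1,\dots,Z_T$. Discarding the exploitation rounds and recentring gives

$$R_{\rho,T}(A)\ge\frac\tau T\,\widehat{MV}(Z_1,\dots,Z_\tau)=\frac{\#\{(s,t): s,t\le\tau,\ Z_s=0,\ Z_t=1\}}{\tau T}.$$

Two distinct exploration rounds use different sampled arms with probability $1-1/K$, and their rewards are then independent fair bits. Hence

$$E[R_{\rho,T}(A)]\ge\frac{\tau-1}{4T}\Big(1-\frac1K\Big)=\Omega\!\left(\frac1{T^\alpha}\right).$$
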